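# Perfect Feedback Can Be Useless on Less-Noisy Broadcast Channels Whose Outputs Jointly Reveal the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive a single-letter outer bound for discrete memoryless broadcast channels (DMBCs) with output feedback, and use it to find the limits of two results of Wu and Wigger. First, we construct stochastically degraded DMBCs whose two outputs together determine the input, yet on which perfect feedback from both receivers achieves nothing beyond time division. The Ozarow–Leung bound allows almost twice these rates, so the word "strictly" cannot be removed from the Wu–Wigger theorem on strictly less-noisy channels. Second, we construct a class of strictly less-noisy DMBCs on which their scheme is within one bit of capacity at every rate of feedback from the weaker receiver.

## I. Introduction

We are concerned with converses for two-receiver DMBCs with feedback. El Gamal [3] proved that feedback is useless on physically degraded channels, and Dueck [4] found a channel on which it helps. General inner bounds appear in [5], [6].

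Wu and Wigger [1], [2] identified a simple source of feedback gains. In a superposition code with cloud center $U$, the stronger receiver can decode at a surplus rate $\Gamma=I(U;Y_2)-I(U;Y_1)$. Their scheme spends this surplus on forwarding the weaker receiver's feedback, and gains up to $\min\{r,\Gamma\}$ when the feedback rate is $r$. They deduce that on a *strictly* less-noisy DMBC, any $r>0$ helps whenever revealing $Y_1$ to Receiver 2 would help.

The standard converse for perfect feedback is that of Ozarow and Leung [7], which reveals one receiver's outputs to the other. Sharper converses are known when the feedback is impaired. They cover passive noisy feedback on Gaussian channels [8], [9], and intermittent or rate-limited state feedback on erasure channels [10], [11]. The closest result to ours is by Pillai and Prabhakaran [8]. They give channels that are not physically degraded and on which sufficiently noisy or partial feedback from the stronger receiver is useless.

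This paper shows that the limit $\min\{r,\Gamma\}$ can be a property of the channel and not only of the scheme. We prove an outer bound (Theorem 1) and evaluate it on two constructions.

In the first construction, $\Gamma=0$ at an optimal input, and even perfect feedback from both receivers is useless (Theorem 2). The Ozarow–Leung bound is then loose by a factor arbitrarily close to two, which is the largest factor possible. We know of no earlier less-noisy channel on which perfect feedback was shown to be useless although that bound leaves room for a gain.

The second construction includes strictly less-noisy channels with large feedback gains. For feedback from the weaker receiver, the Wu–Wigger scheme is within one bit of their capacity region for every $r$ (Theorem 3).

*Notation.* Logarithms are natural and rates are in nats. We write $[L]=\{1,\dots,L\}$, $H_b$ for binary entropy, and $u$ for the uniform pmf on the alphabet at hand. The total variation distance $\|\mu-\nu\|$ is half the $\ell_1$ distance. We use Pinsker's inequality $D(\mu\|\nu)\ge 2\|\mu-\nu\|^2$ and the Donsker–Varadhan inequality

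$$\mathsf E_\mu f\le D(\mu\|\nu)+\ln \mathsf E_\nu e^{f}.\tag{1}$$

## II. Channel Model

A DMBC is a transition law $P_{Y_1Y_2|X}$ on finite alphabets. Over $N$ channel uses, the transmitter sends independent uniform messages $M_1$ and $M_2$ of rates $R_1$ and $R_2$. Put $M=(M_1,M_2)$. Receiver $i$ decodes $M_i$ from $Y_i^N$. A capacity region is the closure of the set of rate pairs attainable with vanishing average error probability. We consider two kinds of feedback.

- *Rate-limited feedback from Receiver 1*, as in [1]. After time $t$, Receiver 1 returns $V_t=\psi_t(Y_1^t)\in\mathcal V_t$, where $\prod_t|\mathcal V_t|\le e^{Nr}$. The inputs are $X_t=f_t(M,V^{t-1})$. The capacity region is $\mathcal C_{\rm FB}(r)$, for $r\in[0,\infty]$, and $\mathcal C_{\rm NoFB}=\mathcal C_{\rm FB}(0)$.
- *Perfect feedback from both receivers.* The inputs are $X_t=f_t(M,Y_1^{t-1},Y_2^{t-1})$. The capacity region is $\mathcal C_{\rm PF}$.

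**Definition 1.** A DMBC is *less-noisy* if $I(U;Y_2)\ge I(U;Y_1)$ for every Markov chain $U-X-(Y_1,Y_2)$. It is *strictly less-noisy* [1] if, in addition, equality occurs only when $I(U;Y_1)=0$.

Stochastically degraded channels, where $P_{Y_1|X}$ can be simulated from $Y_2$, are less-noisy.

The enhanced region $\mathcal C_{\rm Enh}$ consists of the nonnegative pairs with

$$R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_1Y_2|U)\tag{2}$$

for some $P_{UX}$. Exchanging the indices 1 and 2 defines $\mathcal C'_{\rm Enh}$. The Ozarow–Leung bound is $\mathcal C_{\rm OL}=\mathcal C_{\rm Enh}\cap\mathcal C'_{\rm Enh}$; see [2, Sec. III-B]. With $C_i=\max_{P_X} I(X;Y_i)$,

$$\mathcal C_{\rm NoFB}\subseteq\mathcal C_{\rm FB}(r)\subseteq\mathcal C_{\rm PF}\subseteq\mathcal C_{\rm OL}\subseteq[0,C_1]\times[0,C_2].\tag{3}$$

We examine two results of Wu and Wigger. The first is [1, Thm. 1], taken without time sharing. For a less-noisy DMBC, $\mathcal C_{\rm FB}(r)$ contains the set $\mathcal R_{\rm WW}(r)$ of nonnegative pairs with

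$$R_1\le I(U;Y_1),\qquad R_1\le I(U;Y_2)-\rho,\qquad R_2\le I(X;\tilde YY_2|U)\tag{4}$$

for some $P_{UX}P_{Y_1Y_2|X}P_{\tilde Y|UY_1}$ such that $\rho:=I(\tilde Y;Y_1|UY_2)\le r$.

The second is [1, Thm. 3]. For a strictly less-noisy DMBC and any $r>0$, each boundary point of $\mathcal C_{\rm NoFB}$ that has positive rates and is interior to $\mathcal C_{\rm Enh}$ is interior to $\mathcal C_{\rm FB}(r)$. In particular, $\mathcal C_{\rm Enh}\ne\mathcal C_{\rm NoFB}$ implies $\mathcal C_{\rm FB}(r)\ne\mathcal C_{\rm NoFB}$.

## III. Main Results

**Theorem 1.** For any DMBC, every $(R_1,R_2)\in\mathcal C_{\rm PF}$ satisfies

$$R_1\le I(X;Y_1)-J,\tag{5a}$$

$$R_2\le I(T;Y_2),\tag{5b}$$

$$R_1+R_2\le I(X;Y_1)+I(T;Y_2)-I(T;Y_1)-J\tag{5c}$$

for some pmf $P_XP_{Y_1Y_2|X}P_{T|XY_1Y_2}$ with $|\mathcal T|\le|\mathcal X||\mathcal Y_1||\mathcal Y_2|+2$, where

$$J:=I(T;Y_2|XY_1).$$

If $(R_1,R_2)\in\mathcal C_{\rm FB}(\infty)$, the pmf can be chosen with $J=0$.

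*Proof.* The proof is in Section IV. ∎

**Remark 1.** Imposing $T-X-(Y_1,Y_2)$ in (5) gives the Körner–Marton bound for channels without feedback [12], whose proof we adapt. Feedback lets $T$ depend on the outputs, as it depends on the state in the Gel'fand–Pinsker problem [13]. The useful feature of (5) is that any dependence on $Y_2$ beyond $(X,Y_1)$ is charged both to the sum rate and to $R_1$.

**Example 1.** Let $\mathcal X=\{0,1,*\}$, $Y_1=(S,A)$ and $Y_2=(S,B)$, where $S,A,B$ are bits.

- For $X\in\{0,1\}$, $S$ is the output of a binary symmetric channel of capacity $c$, and $A,B$ are fair bits independent of each other and of $S$.
- For $X=*$, $S$ and $A$ are independent fair bits, and $B=A$.

The two marginal channels coincide, so $\mathcal C_{\rm NoFB}$ is the triangle $R_1+R_2\le c$. We claim that

$$\ln\tfrac43\le c<\ln2\quad\Longrightarrow\quad\mathcal C_{\rm FB}(\infty)=\mathcal C_{\rm NoFB}\ne\mathcal C_{\rm Enh}.$$

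A uniform input on $\{0,1\}$ gives $I(X;Y_1Y_2)=c$ and a uniform triple $(S,A,B)$. The output law of the letter $*$ has divergence $\ln 2>c$ from uniform. Hence $\max I(X;Y_1Y_2)>c$ and $\mathcal C_{\rm Enh}\neq\mathcal C_{\rm NoFB}$.

With $J=0$, (5c) gives

$$R_1+R_2\le c\Pr(X\ne *)+H(A|TS)-H(B|TS).$$

Condition on a value of $(T,S)$, and let $a$ be the larger of the probabilities of $\{X=*,A=0\}$ and $\{X=*,A=1\}$. Then $H(A)\le H_b(\max\{a,\frac12\})$. Since $J=0$, also $H(B)\ge H_b(\frac{1+a}2)$. The function

$$\phi(a)=H_b(a)-H_b\big(\tfrac{1+a}2\big)-a\ln\tfrac43$$

has $\phi''(a)=-1/(a(1-a^2))$ and $\phi(\frac35)=\phi'(\frac35)=0$, so $\phi\le0$. On $[0,\frac12]$, the convex function $\ln2-H_b(\frac{1+a}2)-a\ln\frac43$ is nonpositive at both endpoints, hence throughout. Thus $H(A)-H(B)\le a\ln\frac43$ in all cases. Averaging gives $R_1+R_2\le c\Pr(X\ne*)+\Pr(X=*)\ln\frac43\le c$.

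This small example treats feedback from one receiver only, and it relies on a letter that is useless without feedback. Our main construction has neither restriction.

**Theorem 2.** For all integers $2\le m_1<m_2$ and every $\delta\in(0,\frac12)$, there is a stochastically degraded DMBC with $C_1=\ln m_1$ and $C_2=\ln m_2$ such that:

1. Perfect feedback is useless:
$$\mathcal C_{\rm PF}=\mathcal C_{\rm NoFB}=\Big\{(R_1,R_2)\in\mathbb R_+^2:\ \frac{R_1}{C_1}+\frac{R_2}{C_2}\le1\Big\}.\tag{6}$$
2. Superposition coding attains each boundary point with positive rates using an input pmf of full support.
3. $X$ is a function of $(Y_1,Y_2)$, and $(1-\delta)(C_1,C_2)\in\mathcal C_{\rm OL}$.

*Proof.* The proof is in Section V. ∎

**Corollary 1.** Both conclusions of [1, Thm. 3] can fail on less-noisy DMBCs, even with perfect feedback from both receivers. Moreover, $\frac12$ is the largest constant $\alpha$ such that $\alpha\,\mathcal C_{\rm OL}\subseteq\mathcal C_{\rm PF}$ for all DMBCs.

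*Proof.* By part 3 and convexity, every boundary point of (6) with positive rates is interior to $\mathcal C_{\rm OL}\subseteq\mathcal C_{\rm Enh}$. By part 1, feedback improves none of them. The constant $\frac12$ works by (3) and time division. Letting $\delta\to0$ excludes every larger constant. ∎

**Remark 2.** The channels of Theorem 2 have very large output alphabets, and their outputs are dependent given the input. We make no claim about channels with conditionally independent outputs.

We turn to channels with $\Gamma>0$. Start from any finite *base channel* $P_{SZ|X'}$ in which Receiver 1 observes $S$ and Receiver 2 observes $(S,Z)$. Put $\ell=2|\mathcal X'|$. The *table extension* of the base has input $X=(X',X'')\in\mathcal X'\times[\ell]$ and outputs

$$Y_1=(S,A),\qquad Y_2=(S,Z,B),\qquad A=B_{X''},$$

where $B=(B_1,\dots,B_\ell)$ is uniform on $[\ell]^\ell$ and independent of $(X,S,Z)$. Thus Receiver 2 sees a random table, and Receiver 1 sees the entry that the transmitter selects.

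Let $\mathcal R(r,g)$ be the set of nonnegative pairs that satisfy, for some $P_{UX'}$,

$$R_1\le I(U;S),\tag{7a}$$

$$R_2\le I(X';SZ|U)+r,\tag{7b}$$

$$R_1+R_2\le I(X';SZ)+g.\tag{7c}$$

**Theorem 3.** The table extension of any base channel is stochastically degraded, and it is strictly less-noisy if the base is. For every $r\in[0,\infty]$,

$$\mathcal R(r,0)\subseteq\mathcal R_{\rm WW}(r)\subseteq\mathcal C_{\rm FB}(r)\subseteq\mathcal R(r,\ln2).\tag{8}$$

Moreover,

$$\mathcal C_{\rm PF}\subseteq\mathcal R\big(\infty,\ln(e+C_1)\big),\qquad\text{whereas}\qquad\mathcal C_{\rm OL}=[0,C_1]\times[0,C_2].\tag{9}$$

*Proof.* The proof is in Section VI. ∎

If $(R_1,R_2)\in\mathcal R(r,g)$, then $(R_1,\max\{R_2-g,0\})\in\mathcal R(r,0)$. So (8) says that the Wu–Wigger scheme loses at most one bit of $R_2$, whatever the base channel and the feedback rate.

**Example 2.** Take as base the physically degraded erasure channel with erasure probabilities $1>\delta_1>\delta_2$. It is strictly less-noisy, with $C_i=(1-\delta_i)\ln|\mathcal X'|$. Put $\lambda=C_2/C_1$. Here $I(U;S)=(1-\delta_1)I(U;X')$ and $I(X';SZ|U)=(1-\delta_2)H(X'|U)$, so a uniform $X'$ with $U$ an erased copy of it is optimal in (7).

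At a given $R_1\le C_1$, the best $R_2$ without feedback is $C_2-\lambda R_1$, and the surplus is $\Gamma=(\lambda-1)R_1$. By (8), feedback of rate $r$ raises $R_2$ on the table extension by an amount between

$$\min\{r,\Gamma\}\qquad\text{and}\qquad\min\{r,\Gamma+\ln2\}.$$

The gain is therefore exactly $r$ when $r\le\Gamma$. With perfect feedback from both receivers it is at most $\Gamma+\ln(e+C_1)$, while the Ozarow–Leung bound allows $\Gamma+R_1$.

**Remark 3.** The arXiv version of [1] states a second inner bound, its Theorem 2, with the analysis omitted. That bound would contradict (8), but it is incorrect as printed. Let $Y_1$ be a fair bit independent of $X$, and let $Y_2=X\oplus Y_1$. Choosing $U$ constant, $X$ uniform and $\tilde Y=Y_1$ there gives $R_2=\ln2$, although $C_2=0$. We do not use that bound.

## IV. Proof of Theorem 1

Fix a sequence of perfect-feedback codes with vanishing error probability. Define

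$$T_t=(M_2,Y_2^{t-1},Y_{1,t+1}^N).$$

Let $Q$ be uniform on $[N]$ and independent of everything else. Put $T=(T_Q,Q)$, $X=X_Q$ and $Y_i=Y_{i,Q}$. Then $Q-X-(Y_1,Y_2)$ is a Markov chain, and the conditional law of the outputs is the channel law. Hence

$$J=\frac1N\sum_tI(T_t;Y_{2,t}|X_tY_{1,t}).$$

By memorylessness, $H(Y_1^NY_2^N|M)=\sum_tH(Y_{1,t}Y_{2,t}|X_t)$. Also, $(T_t,X_t,Y_{1,t})$ is a function of $(M,Y_1^N,Y_2^{t-1})$. Therefore

$$\begin{aligned}
H(Y_1^N|M)&=\sum_t\big[H(Y_{1,t}Y_{2,t}|X_t)-H(Y_{2,t}|MY_1^NY_2^{t-1})\big]\\
&\ge\sum_t\big[H(Y_{1,t}Y_{2,t}|X_t)-H(Y_{2,t}|T_tX_tY_{1,t})\big]\\
&=N\big[H(Y_1|X)+J\big].
\end{aligned}\tag{10}$$

Next, a telescoping sum (the Csiszár sum identity) gives

$$\begin{aligned}
H(Y_1^N|M_2)-H(Y_2^N|M_2)&=\sum_t\big[H(Y_2^{t-1}Y_{1,t}^N|M_2)-H(Y_2^tY_{1,t+1}^N|M_2)\big]\\
&=N\big[H(Y_1|T)-H(Y_2|T)\big].
\end{aligned}\tag{11}$$

By Fano's inequality,

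$$NR_1\le H(Y_1^N|M_2)-H(Y_1^N|M)+o(N),\tag{12}$$

$$NR_2\le H(Y_2^N)-H(Y_2^N|M_2)+o(N).\tag{13}$$

Note that $H(Y_i^N)\le NH(Y_i)$. Up to terms that vanish with $N$, we now obtain the three bounds:

- (5a) follows from (12) and (10).
- (5b) follows from (13), because $I(M_2;Y_2^N)\le\sum_tI(T_t;Y_{2,t})\le NI(T;Y_2)$.
- (5c) follows by adding (12) and (13) and using (10) and (11).

Suppose that only Receiver 1 sends feedback. Given $(M,Y_1^N)$, the inputs are then fixed, and the $Y_{2,t}$ are independent with laws $P_{Y_2|XY_1}(\cdot|X_t,Y_{1,t})$. So $T_t-(X_t,Y_{1,t})-Y_{2,t}$ is a Markov chain, and $J=0$.

By the support lemma [14, App. C], $T$ can be reduced to the stated cardinality while preserving $P_{XY_1Y_2}$, $H(Y_1|T)$, $H(Y_2|T)$ and $H(Y_2|XY_1T)$. Compactness removes the vanishing terms and extends the bounds to the closure of the set of achievable pairs. ∎

## V. Proof of Theorem 2

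We define the channel in Section V-A, prove two lemmas in Section V-B, and give the converse in Section V-C.

### A. The channel

Put $n=\lceil1/\delta\rceil$, $\mathcal S=[m_1]$ and $\mathcal Z=[nm_2]$. There are two kinds of input letters.

- A *point* is an element $s\in\mathcal S$. It produces $S=s$ and a $Z$ that is uniform on $\mathcal Z$.
- A *set* is a subset $F\subset\mathcal Z$ with $|F|=n$. It produces an $S$ that is uniform on $\mathcal S$ and an independent $Z$ that is uniform on $F$.

Identify the input alphabet with $\mathbb Z_q$, where $q=m_1+\binom{nm_2}{n}$. Let $L$ be a large integer, to be fixed in Section V-C. Draw $B$ uniformly from $\mathbb Z_q^L$ and $K$ uniformly from $[L]$, independently of each other and of $(X,S,Z)$. The outputs are

$$Y_1=(S,A),\qquad Y_2=(S,Z,B),\qquad A=(K,\,X+B_K).$$

Thus Receiver 2 sees a list of $L$ keys. Receiver 1 sees the index of one key, and the input encrypted with that key.

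The pair $(A,B)$ determines $X$. Each of $A$ and $B$ alone is uniform and independent of $(X,S,Z)$. Receiver 2 can simulate $P_{Y_1|X}$ by appending a fresh uniform $A$ to $S$, so the channel is stochastically degraded.

Let $\pi$ be the probability that $X$ is a point. Bounding $H(S)$ and $H(Z|S)$ by the logarithms of the alphabet sizes gives

$$I(X;S)\le\pi\ln m_1,\qquad I(X;Z|S)\le(1-\pi)\ln m_2.\tag{14}$$

Now take $X$ uniform within each kind of letter. Let $U=X$ on points, and let $U$ be one further symbol on sets. Then

$$I(U;Y_1)=I(U;Y_2)=\pi\ln m_1,\qquad I(X;Y_2|U)=(1-\pi)\ln m_2.$$

Together with (14), this gives $C_i=\ln m_i$. It also shows that the triangle (6) is achievable without feedback, in the way stated in part 2.

For part 3, note that $\binom{nm_2}{n}\ge m_2^n$, so $\delta\ln\binom{nm_2}n\ge C_2$. The choice above with $\pi=1-\delta$ has $I(X;Y_1Y_2|U)=H(X|U)\ge C_2$. Hence $((1-\delta)C_1,C_2)\in\mathcal C_{\rm Enh}$.

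Next let $X$ be a uniform set, and let $U$ be a copy of $X$ erased with probability $\delta$. Then $I(U;Y_2)=(1-\delta)C_2$ and $H(X|U)\ge C_2\ge C_1$. Hence $(C_1,(1-\delta)C_2)\in\mathcal C'_{\rm Enh}$. This proves part 3.

### B. Two lemmas

Let $W(b|x,a)$ be the law of $B$ given $(X,A)$ under the channel. For an arbitrary pmf $\mu$ of $(X,A,B)$, define

$$d=D(\mu_B\|u),\qquad d_A=D(\mu_A\|u),\qquad j=\sum_{x,a}\mu(x,a)\,D\big(\mu_{B|x,a}\,\|\,W(\cdot|x,a)\big).$$

We will take $\mu$ to be the conditional law of $(X,A,B)$ given another finite random variable $\Omega$. Then $j$ is finite, which we assume from now on. Since $A$ and $B$ are uniform, averaging over $\Omega$ gives

$$\mathsf E\,d=I(\Omega;B),\qquad\mathsf E\,d_A=I(\Omega;A),\qquad\mathsf E\,j=I(\Omega;B|XA).\tag{15}$$

**Lemma 1.** For any transition law $W$, put $h(x,a)=\sum_bW(b|x,a)\mu_B(b)/u(b)$. Then

$$d\le j+\mathsf E_\mu\ln h(X,A).$$

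*Proof.* Apply (1) to $\mu_{B|x,a}$ and $W(\cdot|x,a)$ with $f=\ln(\mu_B/u)$. Then average over $(x,a)$. ∎

The next lemma uses the fact that a limited amount of information about a long list says little about most of its entries. The same fact underlies the lower bound for the index function in one-way communication [15]. To obtain an exact converse, we need a version with no additive error term.

**Lemma 2.** For every $q$ and every $\theta\in(0,1]$, there is an $L$ with the following property. For the law $W$ of Section V-A, every $\mu$, and every $x^*\in\mathbb Z_q$,

$$d\le(1+\theta)j+\theta d_A+\theta\,\mu(X\ne x^*).\tag{16}$$

*Proof.* For $a=(k,w)$ we have $W(b|x,a)=q\,u(b)\,\mathbf 1\{b_k=w-x\}$. Hence $h(x,a)=q\,\mu(B_k=w-x)$. Put

$$\xi_x(a)=h(x,a)-1,\qquad\sigma(k)=\max_w|q\,\mu(B_k=w)-1|.$$

Then $|\xi_x(k,w)|\le\sigma(k)\le q$, and $\mathsf E_u\,\xi_x(A)=0$ for every $x$. By Pinsker's inequality and subadditivity of entropy,

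$$\mathsf E_u\,\sigma(K)^2\le\frac{q^2}{2L}\sum_{k=1}^LD(\mu_{B_k}\|u)\le\frac{q^2d}{2L}.\tag{17}$$

Let $\tau=\theta/2$ and $\varphi(k,w)=\xi_{x^*}(k,w)+\sigma(k)^2/\tau$. Since $\ln h\le h-1$ and $2\sigma\le\tau+\sigma^2/\tau$,

$$\ln h(x,a)\le\xi_{x^*}(a)+2\sigma(k)\mathbf 1\{x\ne x^*\}\le\varphi(a)+\tau\mathbf 1\{x\ne x^*\}.$$

Use this in Lemma 1, and apply (1) to $\mu_A$ and $u$ with $f=\varphi/\tau$. We get

$$d\le j+\tau d_A+\tau\mu(X\ne x^*)+\tau\ln\mathsf E_u\,e^{\varphi(A)/\tau}.\tag{18}$$

It remains to bound the last term. With $\kappa_0=(1+q/\tau)/\tau$, we have $|\varphi(k,w)|/\tau\le\kappa_0\sigma(k)\le\kappa_0q$. Also, $\mathsf E_u\varphi(A)=\mathsf E_u\sigma(K)^2/\tau$. The inequalities $\ln y\le y-1$ and $e^y\le1+y+y^2e^{|y|}$ therefore give

$$\tau\ln\mathsf E_u\,e^{\varphi(A)/\tau}\le\kappa\,\mathsf E_u\,\sigma(K)^2\le\frac{\kappa q^2}{2L}\,d,\qquad\kappa:=\frac1\tau+\tau\kappa_0^2e^{\kappa_0q},$$

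where the second step is (17).

The constant $\kappa$ depends only on $q$ and $\theta$. Choose $L$ so that $\kappa q^2/(2L)\le\theta/(1+\theta)$. Then (18) gives

$$\frac d{1+\theta}\le j+\tau d_A+\tau\mu(X\ne x^*).$$

Since $(1+\theta)\tau\le\theta$, this proves (16). ∎

### C. The converse

Put

$$\lambda=\frac{\ln m_2}{\ln m_1}>1,\qquad\eta=\min\{\lambda-1,\tfrac12\},\qquad\theta=\frac{\eta}{4n^2},$$

and take $L$ from Lemma 2. Fix $(R_1,R_2)\in\mathcal C_{\rm PF}$ and a pmf as in Theorem 1. Since $S$ is common to both outputs,

$$I(T;Y_2)-I(T;Y_1)=I(T;Z|S)+I(T;B|SZ)-I(T;A|S).\tag{19}$$

Define

$$J_1=I(T;Z|XSA),\qquad J_2=I(T;B|XSZA),\qquad G=I(XA;Z|TS).$$

Then $J=J_1+J_2$.

*1) The term with $Z$.* Expand $I(TXA;Z|S)$ in two ways. Because $A$ is independent of $(X,S,Z)$,

$$I(T;Z|S)=I(X;Z|S)+J_1-G.\tag{20}$$

*2) Estimating the input from $(T,S)$.* By the same independence, $J_1=I(TA;Z|XS)\ge I(T;Z|XS)$. Also $G\ge I(X;Z|TS)$. Since $P_{Z|XS}=P_{Z|X}$,

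$$\begin{aligned}
J_1+G&\ge\mathsf E\big[D(P_{Z|XTS}\|P_{Z|X})+D(P_{Z|XTS}\|P_{Z|TS})\big]\\
&\ge\mathsf E\,\|P_{Z|X}-P_{Z|TS}\|^2.
\end{aligned}$$

The last step uses Pinsker's inequality, the bound $2y^2+2z^2\ge(y+z)^2$, and the triangle inequality.

The letters that can produce a given $s$ are the point $s$ and all the sets. Their laws $P_{Z|X=x}$ are pairwise at distance at least $1/n$. Indeed, two distinct sets differ in at least one element, and a set is at distance $1-1/m_2$ from a point.

So for each $(t,s)$, at most one of these letters has its law at distance less than $1/(2n)$ from $P_{Z|T=t,S=s}$. Call it $x^*(t,s)$, choosing arbitrarily if there is none. With $p=\Pr(X\ne x^*(T,S))$, we get $J_1+G\ge p/(4n^2)$. Equivalently,

$$\theta p\le\eta(J_1+G).\tag{21}$$

*3) The term with $B$.* Apply Lemma 2 conditionally on $\Omega=(T,S,Z)$, with $x^*=x^*(T,S)$. By the independence properties of the channel, the three averages in (15) are

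$$I(\Omega;B)=I(T;B|SZ),\qquad I(\Omega;A)=I(T;A|S)+I(A;Z|TS),\qquad I(\Omega;B|XA)=J_2.$$

Since $I(A;Z|TS)\le G$,

$$I(T;B|SZ)\le(1+\theta)J_2+\theta I(T;A|S)+\theta G+\theta p.\tag{22}$$

*4) Conclusion.* Substitute (20)–(22) into (19). Because $\theta\le\eta\le\frac12$, the resulting coefficients of $G$ and $I(T;A|S)$ are nonpositive. Hence

$$I(T;Y_2)-I(T;Y_1)\le I(X;Z|S)+(1+\eta)J.$$

Add $\lambda-1$ times (5a) to (5c), and use $I(X;Y_1)=I(X;S)$. This gives

$$\lambda R_1+R_2\le\lambda I(X;S)+I(X;Z|S)+(1+\eta-\lambda)J\le\ln m_2,$$

where the last step follows from (14) and $\eta\le\lambda-1$. Thus $(R_1,R_2)$ lies in the triangle (6), which proves part 1. ∎

## VI. Proof of Theorem 3

In the table extension, each of $A$ and $B$ alone is again uniform and independent of $(X,S,Z)$. The channel is therefore stochastically degraded. For every chain $U-X-(Y_1,Y_2)$ we have $I(U;Y_1)=I(U;S)$ and $I(U;Y_2)=I(U;SZ)$. So the extension inherits strictness from the base, and has the same $C_1\le C_2$.

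### A. Achievability and the Ozarow–Leung bound

Take $X''$ uniform and independent of $(U,X')$. Given $(A,B)$, it is uniform on the positions where $B$ equals $A$. The expected number of such positions is $1+(\ell-1)/\ell<2$. Since $A$ is a function of $(X'',B)$, Jensen's inequality gives

$$H(A|B)=I(X'';AB)\ge\ln\ell-\ln2=\ln|\mathcal X'|\ge C_2.\tag{23}$$

Given $(R_1,R_2)\in\mathcal R(r,0)$ and a corresponding $P_{UX'}$, put

$$\rho=\max\{R_2-I(X';SZ|U),\,0\}.$$

By (7b) and (7c), $\rho\le\min\{r,C_2\}$. Let $\tilde Y$ equal $A$ with probability $\rho/H(A|B)$, and an erasure otherwise, independently of everything else. Then

$$I(\tilde Y;Y_1|UY_2)=I(X;\tilde Y|UY_2)=\rho.$$

The first and third constraints in (4) follow. The second follows from (7c) when $\rho>0$, and from (7a) when $\rho=0$. Hence $\mathcal R(r,0)\subseteq\mathcal R_{\rm WW}(r)$.

Now take $U=X'$, with $X'$ achieving $C_1$ for $\mathcal C_{\rm Enh}$ and achieving $C_2$ for $\mathcal C'_{\rm Enh}$. By (23), $I(X;Y_1Y_2|U)\ge C_2\ge C_1$ in both cases. So both regions contain $(C_1,C_2)$, and by (3) $\mathcal C_{\rm OL}$ is the rectangle in (9).

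### B. The sum-rate bound

We keep the notation of Section V-B, now with $W(b|x,a)=\ell\,u(b)\,\mathbf 1\{b_{x''}=a\}$. The counting step below is similar in spirit to the aligned-image argument of Davoodi and Jafar [16].

**Lemma 3.** For every $\mu$, we have $d\le d_A+j+\ln(e+j)$. If $j=0$, then $d\le d_A+\ln2$.

*Proof.* Here $h(x,a)=\ell\,\mu(B_{x''}=a)$. For each $a$, choose a position $i(a)$ that maximizes $\mu(B_i=a)$, and call the maximum $p_a$. By Lemma 1 and (1),

$$d\le j+\mathsf E_\mu\ln(\ell p_A)\le j+d_A+\ln\sum_ap_a.$$

The sets $\mathcal A_i=\{a:i(a)=i\}$ are disjoint and cover $[\ell]$. Moreover,

$$\sum_ap_a=\mathsf E_\mu\,\nu(B),\qquad\text{where }\nu(b)=\sum_i\mathbf 1\{b_i\in\mathcal A_i\}.$$

Under $W(\cdot|x,a)$, the term $i=x''$ is at most 1. The other terms are independent Bernoulli variables with means $|\mathcal A_i|/\ell$, and these means sum to at most 1. Hence

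$$\mathsf E_W\,\nu\le2,\qquad\ln\mathsf E_W\,e^{\nu}\le1+(e-1)=e.$$

If $j=0$, the first bound gives $\mathsf E_\mu\nu\le2$. In general, applying (1) for each $(x,a)$ and using the second bound gives $\mathsf E_\mu\nu\le j+e$. ∎

Take any pmf of the form in Theorem 1. Write $J=J'+J''$, where $J'=I(T;B|XSA)$ and $J''=I(T;Z|XSAB)$. Apply Lemma 3 conditionally on $\Omega=(T,S)$. By (15) and concavity of the logarithm,

$$I(T;B|S)-I(T;A|S)\le J'+\ln(e+J').$$

Also,

$$I(T;Z|SB)\le I(XA;Z|SB)+J''\le I(X';Z|S)+J''.$$

The left sides of these two displays add up to $I(T;Y_2)-I(T;Y_1)$. Therefore

$$I(X;Y_1)+I(T;Y_2)-I(T;Y_1)-J\le I(X';SZ)+\ln(e+J).\tag{24}$$

When $J=0$, we have $j=0$ almost surely, and the last term of (24) can be replaced by $\ln2$.

For a pair in $\mathcal C_{\rm PF}$, (5a) gives $R_1\le I(X';S)$ and $J\le C_1$. Combining this with (5c) and (24), and taking $U=X'$, proves the inclusion in (9).

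### C. The feedback-rate bound

Consider a sequence of codes with vanishing error probability and feedback of rate $r$ from Receiver 1. In this subsection, subscripts on $A$ and $B$ denote time. Put

$$U_t=(M_1,Y_2^{t-1},V^{t-1}).$$

By memorylessness, $U_t-X'_t-(S_t,Z_t)$ is a Markov chain.

The joint pmf of $(M,S^t,A^{t-1},V^{t-1})$ is

$$\Big[P_M(m)\prod_{i\le t}P_{S|X}\big(s_i\,|\,f_i(m,v^{i-1})\big)\Big]\cdot\Big[\prod_{i<t}u(a_i)\,\mathbf 1\{v_i=\psi_i(s^i,a^i)\}\Big].$$

The first factor does not involve $a^{t-1}$, and the second does not involve $(m,s_t)$. So $A^{t-1}-(S^{t-1},V^{t-1})-(M,S_t)$ is a Markov chain. Since $V^{t-1}$ is a function of $Y_1^{t-1}$,

$$H(S_t|M_1Y_1^{t-1})=H(S_t|M_1S^{t-1}V^{t-1})\ge H(S_t|U_t).$$

The symbol $A_t$ is independent of $(M_1,Y_1^{t-1},S_t)$. Hence

$$I(M_1;Y_1^N)=\sum_tI(M_1;S_t|Y_1^{t-1})\le\sum_tI(U_t;S_t).\tag{25}$$

The table $B_t$ is independent of $(U_t,X_t,S_t,Z_t)$. Hence

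$$\begin{aligned}
I(M_2;Y_2^NV^N|M_1)&=\sum_t\big[I(M_2;Y_{2,t}|U_t)+I(M_2;V_t|U_tY_{2,t})\big]\\
&\le\sum_t\big[I(X_t;Y_{2,t}|U_t)+\ln|\mathcal V_t|\big]\\
&\le\sum_tI(X'_t;S_tZ_t|U_t)+Nr.
\end{aligned}\tag{26}$$

Let $Q$ be the time index of Section IV, and put $U=(U_Q,Q)$. By Fano's inequality, (25) and (26) give (7a) and (7b) up to vanishing terms. Section IV gives (5c) with $J=0$ for the same input $X_Q$, again up to a vanishing term. By (24) and the sentence after it, this yields (7c) with $g=\ln2$.

The support lemma bounds the alphabet of $U$, and compactness removes the vanishing terms. This proves the last inclusion in (8). ∎

## VII. Extension: Noisy Feedback

Suppose the receivers reach the transmitter over noisy links, with or without coding, and the link noise is independent of the messages and the forward channel. A transmitter with perfect feedback can simulate these links using local randomness. Some fixed value of that randomness gives an error probability no larger than the average.

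The resulting capacity region is therefore contained in $\mathcal C_{\rm PF}$, and in $\mathcal C_{\rm FB}(\infty)$ if only Receiver 1 has a link. Theorem 1 and the inclusion in (9) thus remain valid. On the channels of Theorem 2, no such feedback improves on time division.

## References

[1] Y. Wu and M. Wigger, "Any positive feedback rate increases the capacity of strictly less-noisy broadcast channels," *Proc. IEEE Inf. Theory Workshop*, 2013. arXiv:1307.5552.

[2] Y. Wu and M. Wigger, "Coding schemes with rate-limited feedback that improve over the no feedback capacity for a large class of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016. arXiv:1401.6219.

[3] A. El Gamal, "The feedback capacity of degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, pp. 379–381, 1978.

[4] G. Dueck, "Partial feedback for two-way and broadcast channels," *Inf. Control*, vol. 46, pp. 1–15, 1980.

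[5] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 59, pp. 1329–1345, 2013.

[6] R. Venkataramanan and S. S. Pradhan, "An achievable rate region for the broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 59, pp. 6175–6191, 2013.

[7] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, pp. 667–671, 1984.

[8] S. R. B. Pillai and V. M. Prabhakaran, "On the noisy feedback capacity of Gaussian broadcast channels," arXiv:1502.04806, 2015.

[9] A. N. Ravi, S. R. B. Pillai, V. Prabhakaran, and M. Wigger, "On the capacity enlargement of Gaussian broadcast channels with passive noisy feedback," arXiv:2009.08765, 2020.

[10] A. Vahid, S.-C. Lin, and I-H. Wang, "Erasure broadcast channels with intermittent feedback," arXiv:2005.14383, 2020.

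[11] A. Vahid, "Distortion-based outer-bounds for channels with rate-limited feedback," arXiv:2105.03581, 2021.

[12] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 306–311, 1979.

[13] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, pp. 19–31, 1980.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, pp. 21–49, 1999.

[16] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
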